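# Orthogonal parameters for the ECM algorithm: a sharp limit on their smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sexton and Swensen showed that, in large samples, ECM converges at the rate of EM when the parameters of different CM steps are orthogonal. We determine how smooth a reparameterization with this property can be guaranteed to be. Suppose the information matrix is smooth and positive definite. Then near any parameter value, and for any $s<1$, there is a $C^1$ reparameterization with diagonal information whose Jacobian lies in the Sobolev space $W^{s,1}$. The limit $s=1$ cannot be reached. For the covariance matrix of a normal vector of dimension at least three, no bi-Lipschitz reparameterization whose Jacobian has bounded variation is orthogonal on any open set.

## 1 Introduction

The EM algorithm of Dempster, Laird and Rubin (1977) computes maximum likelihood estimates from incomplete data by repeatedly maximizing an expected complete data log-likelihood. The ECM algorithm of Meng and Rubin (1993) splits this maximization into conditional maximization (CM) steps, in the simplest case one for each coordinate. The splitting generally changes the rate of convergence, see Meng (1994). Sexton and Swensen (2000) (hereafter SS) showed that the change vanishes in large samples if the parameters of different steps are orthogonal. In two-parameter examples they also repaired slow algorithms by passing to orthogonal parameters.

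It is natural to ask how far this remedy extends. With $p$ parameters, orthogonality imposes $p(p-1)/2$ differential equations on $p$ functions. Cox and Reid (1987) make one scalar parameter orthogonal to the rest, and note that this fails in general for a prescribed vector parameter. In geometric terms the problem is to find orthogonal coordinates for the information metric. Smooth local solutions exist for $p\le3$, see DeTurck and Yang (1984). In higher dimensions they must satisfy a classical curvature condition and need not exist, see Gauduchon and Moroianu (2020).

The rate of ECM, however, involves only the first derivative of the reparameterization. Here we find the exact smoothness, measured by derivatives in $L^1$, at which the obstruction appears. Every model with smooth positive definite information has local $C^1$ orthogonal parameters with $2-\epsilon$ such derivatives, for any given $\epsilon>0$. With two derivatives the curvature condition is forced, even if the second derivatives are only measures.

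The construction borrows several ideas: the corrugations of Nash (1954) and Kuiper (1955), piecewise affine laminates as in Müller and Šverák (2003), and concentration on thin tubes as in Modena and Székelyhidi (2018). The closest results in spirit concern microstructure in elasticity. There, Dolzmann and Müller (1995) prove rigidity under bounded variation, and Rüland, Zillinger and Zwicknagl (2018) construct solutions with some positive fractional smoothness. Our lower bound adapts the idea of Müller (1990) for identifying a distributional determinant with the pointwise one.

Section 2 relates the rate of ECM to orthogonality. Section 3 contains the construction and the matching lower bound. Section 4 applies them to statistical models, and Section 5 concludes.

## 2 Background material

### 2.1 The algorithms and their reparameterization

Let $\lambda$ range over an open set $\Lambda\subset\mathbb R^p$, $p\ge2$. We assume throughout that the complete data information per observation, $i(\lambda)$, is $C^\infty$ and positive definite. A *reparameterization* $\lambda=X(\psi)$ is a bi-Lipschitz map from an open set onto an open subset of $\Lambda$. The information for $\psi$ and its off-diagonal part are
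$$G_X=DX^T\,i(X)\,DX,\qquad E_X=\operatorname{off}(G_X).$$
We call $X$ *orthogonal* if $E_X=0$ almost everywhere. For $X\in C^1$ this means everywhere.

Let $Q(\lambda|\lambda')$ be the expected complete data log-likelihood, given the observed data and $\lambda'$. One EM iteration maximizes $Q(X(\psi)|X(\psi'))$ over $\psi$. By ECM we mean the algorithm that instead maximizes over $\psi_1,\dots,\psi_p$ in turn, starting from $\psi'$.

### 2.2 The rate of convergence

Call a stationary point $\lambda^*$ of the observed likelihood *regular* if $Q$ is $C^2$ near $(\lambda^*,\lambda^*)$ and the usual relations hold there:
$$D^{10}Q=0,\quad D^{20}Q=-I_{COM},\quad D^{11}Q=I_{COM}-I_{OBS},\quad 0<I_{OBS}\le I_{COM}.$$
Since rates are local, all maximizations are taken within a small fixed box about $\psi^*=X^{-1}(\lambda^*)$. The *matrix rate* $DM$ is the derivative of the iteration at $\psi^*$.

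**Observation 1** *If $\lambda^*$ is regular and $X$ is differentiable at $\psi^*$, then both matrix rates exist. They are equal if and only if $A=DX^TI_{COM}DX$ is diagonal.*

*Proof:* Put $B=DX^TI_{OBS}DX$, $z=\psi-\psi^*$ and $z'=\psi'-\psi^*$. Up to a function of $z'$, the objective is
$$-\tfrac12z^TAz+z^T(A-B)z'+o(|z|^2+|z'|^2).$$
The quadratic part is strictly concave in $z$. Hence each successive maximizer is $O(|z'|)$, and then lies within $o(|z'|)$ of the maximizer of the quadratic part. If $A_L$ is the lower triangle of $A$, diagonal included, we obtain the formulas of Meng (1994) in the form
$$DM^{EM}=I-A^{-1}B,\qquad DM^{ECM}=I-A_L^{-1}B.\tag{1}$$
As $B$ is invertible, these agree exactly when $A=A_L$. ∎

### 2.3 Measuring smoothness

For $0<s<1$, an integrable function $f$ belongs to $W^{s,1}$ if
$$[f]_s=\iint\frac{|f(x)-f(y)|}{|x-y|^{p+s}}\,dx\,dy<\infty.$$
It has *bounded variation* ($BV$) if its distributional derivative is a finite measure. On a cube, $C^1\subset W^{1,1}\subset BV\subset W^{s,1}$. If $f$ vanishes outside a cube of side $\sigma$ and $|f|+\sigma|Df|\le m$ inside it, scaling gives
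$$[f]_s\le Cm\,\sigma^{p-s}.\tag{2}$$

## 3 Main result

Fix $s\in(0,1)$ and $\lambda_0\in\Lambda$. After an affine change, $\lambda_0=0$ and $i(0)=I$. Constants $C$, including those implied by $O(\cdot)$, depend only on $p$, $s$ and $i$ unless we say otherwise.

### 3.1 Building blocks

A *tiling* is a countable family of disjoint open axis-parallel cubes that covers a set up to measure zero. The *mass* of a family of cubes with sides $\sigma_j$ is $\sum\sigma_j^{p-s}$.

Let $U$ be the unit cube and $m(y)=\operatorname{dist}(y,\partial U)$. A *pattern* is a Lipschitz map $v$ on $U$ that vanishes on $\partial U$ and is affine on each tile of a tiling. Its *copy* on a cube with corner $y_0$ and side $\tau$ is $\tau v((y-y_0)/\tau)$. Copying preserves gradients and multiplies masses by $\tau^{p-s}$.

**Observation 2** *A cube of side $\sigma$ cut by $k\ge1$ hyperplanes has a tiling of mass at most $Ck\sigma^{p-s}$ whose tiles meet none of them.*

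*Proof:* Take the maximal dyadic subcubes that meet no hyperplane. At most $Ck2^{j(p-1)}$ of them have side $2^{-j}\sigma$, and $\sum_j2^{-j(1-s)}<\infty$. ∎

**Observation 3** *If $f:U\to\mathbb R^p$ has $|D^2f|\le1$, there is a Lipschitz map $\tilde f$ that equals $f$ on $\partial U$, satisfies $|D\tilde f-Df|\le C$, and is affine on the tiles of a tiling of mass at most $C$.*

*Proof:* Adding and subtracting $\frac32|y|^2$ writes each component as a difference of two functions $g$ with Hessians between $2I$ and $4I$. Take Whitney cubes $W$ for $U$, so that $\operatorname{diam}W\le\operatorname{dist}(W,\partial U)\le4\operatorname{diam}W$. Their mass is finite. Replace each $g$ by the supremum $\tilde g$ of its tangent planes at their centres.

At $y$, the tangent plane from $z$ lies below $g$ by an amount between $|y-z|^2$ and $2|y-z|^2$. For $y\in W$, therefore, only centres within $\operatorname{diam}W/\sqrt2$ of $y$ matter. These belong to cubes of size comparable to $W$, so their number is bounded. It follows that $|D\tilde g-Dg|\le C$ and $0\le g-\tilde g\le Cm^2$. Apply Observation 2 in each $W$. ∎

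The next observation is the key step. It moves a constant error in the linearized equations onto a set of codimension two, apart from a thin boundary layer.

**Observation 4** *For each $\eta\in(0,1)$ there are a tiling of $U$ of finite mass, with sides $\sigma_R\le\eta^{1/(1-s)}$, and bounded numbers $r_R\ge0$ with*
$$\sum_R\sigma_R^{p-s}\sqrt{r_R}\le\eta,$$
*such that the following holds. For every symmetric $E$ with zero diagonal there is a pattern $z$ on this tiling, linear in $E$, with*
$$|\operatorname{off}(E+Dz+Dz^T)|\le r_R|E|\quad\text{on each tile }R.$$

*Proof:* We first define a planar field $F$. Put $F(x,y)=(4x-2y,\,2x+4y)$ on $[-1,1]^2$ and $F=0$ outside $(-3,3)^2$. Split the trapezoid with vertices $(1,\pm1),(3,\pm3)$ along the segment from $(1,1)$ to $(3,-3)$. Split the other three trapezoids by rotating this one, and interpolate affinely on the eight triangles. The divergence is $8$ on the inner square and $-1$ on every triangle. Thus
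$$\operatorname{div}F=9\cdot1_{[-1,1]^2}-1_{[-3,3]^2}.$$

Let $1/h$ be an integer and $h_j=3^{-j}h$. In each cell of the planar grid of side $h$ take the concentric square of side $h_j$, and let $S_j$ be the union of these squares. Rescaling $F$ gives fields $F_j$ supported in $S_j$ with
$$\operatorname{div}F_j=9^{j+1}1_{S_{j+1}}-9^j1_{S_j},\qquad |DF_j|\le C9^j,\qquad |F_j|\le C_09^jh.$$
For $a<b$ define $z^{ab}$ by $(z^{ab}_b,z^{ab}_a)=\sum_{j<J}F_j(y_a,y_b)$, with the other components zero. The only nonzero off-diagonal entries of $Dz^{ab}+(Dz^{ab})^T$ are in positions $(a,b)$ and $(b,a)$, and they equal $9^J1_{S_J}-1$.

To obtain zero boundary values, clip each component of each $F_j(y_a,y_b)$ to the interval $\pm C_09^jm(y)$. This keeps the gradient bound and changes nothing where $m\ge h$. Put $z=\sum_{a<b}E_{ab}z^{ab}$.

Start from the grid of side $h$ in $U$. For $j<J$, divide a cube of side $h_j$ into $3^p$ cubes whenever one of its projections on a coordinate plane is a square of $S_j$. The final cubes of side $h_j$ fill a fraction at most $C9^{-j}$ of each initial cube. On such a cube only $F_0,\dots,F_{j-1}$ contribute. So there $|Dz^{ab}|\le C9^j$, and all the $z^{ab}$ are affine away from $Cj$ hyperplanes. Tile each final cube by Observation 2.

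The residual vanishes except in final cubes of side $h_J$ and in those lying in the layer $m\le h$. In these put $r_R=C9^j$, and elsewhere put $r_R=0$. Then
$$\sum_R\sigma_R^{p-s}\sqrt{r_R}\le Ch\sum_{j\ge1}j3^{-j}h_j^{-s}+CJ3^{-J}h_J^{-s}\le Ch^{1-s}+Ch^{-s}J3^{-(1-s)J}.$$
Choose $h$ small and then $J$ large. ∎

Larger errors are removed by using the nonlinearity of the equations. Put $\theta=2^{-p}$.

**Observation 5** *There is $M=M(p,s)$ with the following property. Let $G$ be symmetric with eigenvalues in $[\frac12,2]$, and let $0<\epsilon\le\frac12$. There is a pattern $v$ with tiles of side at most $\epsilon$, mass at most $\epsilon^{-M}$, and $|Dv|\le C|\operatorname{off}G|^\theta+C\epsilon$, such that*
$$\operatorname{off}\big((I+Dv)^TG(I+Dv)\big)$$
*is $O(\epsilon)$ on all tiles and vanishes outside a family of tiles of mass at most $\epsilon$.*

*Proof:* *A scalar pattern.* Let $\nu$ be a unit vector, $0<\eta\le1$, and $1/h$ an integer. Put
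$$\phi_1(y)=\big(\operatorname{dist}(\nu\cdot y,2h\mathbb Z)-(h-\epsilon m(y))_+\big)_+.$$
This vanishes on $\partial U$. Its gradient is $\pm\nu$ where $m>h/\epsilon$. In the remaining layer, either $\phi_1$ vanishes or its gradient is within $\epsilon$ of $\pm\nu$.

Apply Observation 2 in each grid cube of side $h$. The total mass is at most $Ch^{-s}$, and the tiles meeting the layer have mass at most $Ch^{1-s}/\epsilon$. Choose $h\le\epsilon$ comparable to $(\epsilon\eta)^{1/(1-s)}$ so that the latter is at most $\eta/2$.

Insert a copy of $\phi_1$ in each tile on which it vanishes, and repeat indefinitely. The mass and volume of the unfilled tiles at least halve each time. The result is a pattern $\phi$ of mass at most $(\epsilon\eta)^{-M_0}$, for some $M_0(p,s)$. Its gradient is within $\epsilon$ of $\pm\nu$, and equals $\pm\nu$ outside *bad* tiles of mass at most $\eta$.

*An exact splitting.* Use the inner product given by $G$. Suppose $B$ has columns $x_1,\dots,x_p$, and each of the first $j-1$ is orthogonal to all later ones. Let $V=\operatorname{span}(x_{j+1},\dots,x_p)$ and $u=x_j/\|x_j\|$. Write the projection of $u$ on $V$ as $\rho u'$, with $u'\in V$ a unit vector and $0\le\rho<1$. Define
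$$P^\pm x=x\pm\sqrt{\frac{\rho}{2+2\rho}}\;\frac{\langle u-u',x\rangle}{1-\rho}\,(u+u').$$
These maps have determinant one, preserve the plane of $u,u'$, and fix its orthogonal complement. That complement contains $x_1,\dots,x_{j-1}$ and $V\cap u'^\perp$. Direct expansion gives $\langle P^\pm u,P^\pm u'\rangle=0$. Hence the first $j$ columns of $P^\pm B$ are orthogonal to all later ones. Moreover $P^\pm B=B\pm b\nu^T$ for some vector $b$ and Euclidean unit vector $\nu$.

Start from $B=I$ and split $p-1$ times. At each step the condition number stays bounded, so $\rho$ stays away from $1$ and
$$|b|\le C\sqrt\rho\le C(|\operatorname{off}G|+|B-I|)^{1/2}.$$
Every final matrix thus has $B^TGB$ diagonal and $|B-I|\le C|\operatorname{off}G|^\theta$.

*Assembly.* Begin with $v=0$ and the label $I$ on $U$. At each of the $p-1$ steps, add a copy of $b\phi$ on every tile with label $B$, and label the new tiles $P^\pm B$ according to the sign.

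On bad tiles use $\eta=1$ and call all the new tiles bad. If the other tiles have mass at most $\epsilon^{-M'}$, use $\eta=\epsilon^{M'+pM_0+p}$ on them. At the end the bad mass is at most $(p-1)\epsilon^p\le\epsilon$, and the total mass is at most a fixed power of $1/\epsilon$. The matrix $I+Dv$ is within $C\epsilon$ of the label, with equality outside the bad tiles. ∎

The last observation will be used to remove the creases of these patterns. Fix $\kappa\in(0,\frac12)$ so small that $G_X$ is defined and has eigenvalues in $[\frac12,2]$ whenever $|X|+|DX-I|\le2\kappa$. Call $X$ *admissible* if $|X|+|DX-I|\le\kappa$.

**Observation 6** *Let $0<\gamma<\beta$, with $\beta$ below a fixed small constant, and let $0<t\le1$. Suppose $Y$ is smooth and admissible, $|E_Y|\le\beta$, and $|D^kY|\le C_kt^{1-k}$ for $k\ge1$. Then there is a smooth $Y'$ with*
$$|E_{Y'}|\le\gamma,\qquad |Y'-Y|+|DY'-DY|\le C\sqrt\beta,\qquad |D^2Y'|\le C'/t,$$
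*which equals $Y$ on every open set where $|E_Y|\le\gamma/8$. The constant $C'$ may depend on $\beta$, $\gamma$ and the $C_k$, but not on $t$.*

*Proof:* We show how to halve $\beta$. Put $E=E_Y$. Let $\chi\in[0,1]$ be a smooth function of $E/\beta$ that is $0$ for $|E|\le\beta/8$ and $1$ for $|E|\ge\beta/4$.

Treat each pair $a<b$ and each sign in turn, keeping $E$ and $\chi$ fixed. With $\Delta$ the diagonal part of the current $G_Y$, put
$$\nu=e_a\pm e_b,\quad \xi=\Delta^{-1}(e_a\mp e_b),\quad q=\xi^T\Delta\xi,\quad \alpha=\chi\sqrt{(2\beta\mp E_{ab})/q},\quad \omega=\mu\,\nu\cdot y/t.$$
Add to the current $Y$ the term
$$\frac t\mu\,DY\Big(\alpha\sin\omega\;\xi-\frac{q\alpha^2}8\sin2\omega\;\Delta^{-1}\nu\Big).$$
All factors other than the sines have $k$-th derivatives bounded by multiples of $t^{-k}$. So, up to an error that tends to zero uniformly in $t$ as $\mu\to\infty$, the new information is $(I+P)^TG_Y(I+P)$, where
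$$P=\big(\alpha\cos\omega\;\xi-\tfrac14q\alpha^2\cos2\omega\;\Delta^{-1}\nu\big)\nu^T.$$

In $(I+P)^T\Delta(I+P)$, the term linear in $\alpha$ is diagonal. The quadratic term is
$$q\alpha^2(\cos^2\omega-\tfrac12\cos2\omega)\,\nu\nu^T=\tfrac12q\alpha^2\nu\nu^T.$$
The current $E_Y$ stays $O(\beta)$. Thus for large $\mu$ the entry $(a,b)$ changes by $\pm\frac12\chi^2(2\beta\mp E_{ab})+O(\beta^{3/2})$, and the other off-diagonal entries change by $O(\beta^{3/2})$. The derivative bounds persist with new constants independent of $t$.

After all pairs and signs the error is $(1-\chi^2)E+O(\beta^{3/2})$, which is at most $\beta/2$. Repeat until the bound is at most $\gamma$. The changes in $C^1$ form a geometric series. ∎

### 3.2 Existence below two derivatives

**Proposition 1** *For every $\lambda_0\in\Lambda$ and $s\in(0,1)$ there is an orthogonal $C^1$ reparameterization $X$ of a neighbourhood of $\lambda_0$ with $DX\in W^{s,1}$.*

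*Proof:* Let $\Gamma$ denote the Christoffel symbols of $i$, and put $H_X=D^2X+\Gamma(X)(DX,DX)$. Since the connection preserves the metric, $|DG_X|\le C|H_X|$. For a tile $T$ of side $\sigma$ define its *weight* and *cost* by
$$w(T)=\sup_T|E_X|+\sigma\sup_T|H_X|+L^2\sigma^2,\qquad \Phi(T)=\sigma^{p-s}\sqrt{w(T)}.$$

Put $N=4M+6$ and $\delta_n=2^{-n}\delta_0$. We choose first $\eta\le 2^{-N}$ small, then $L$ large, and last $\delta_0$ small. Constants $K$ may depend on $\eta$, but not on $L$, $\delta_0$ or $n$.

We construct smooth admissible maps $X_n$ with bounded second derivatives on decreasing concentric cubes $U_n$. Each $U_n$ has a tiling of finite mass and total cost $\Phi_n$, with
$$w(T)\le\delta_n,\qquad \sigma\le\delta_n^N,\qquad \Phi_n\le2^{-Nn}\Phi_0.\tag{3}$$
Begin with the identity on a single tile $U_0$ of side $\delta_0^N$ centred at $0$. All changes made in round $n$ will be $O(\delta_n^{\theta/2})$ in value and gradient. For small $\delta_0$, every map below is therefore admissible.

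*Step 1: making the information nearly piecewise constant.* Fix a tile $T$ of side $\sigma$ and weight $w$. Let $q$ be a quadratic map whose Hessian is the value of $-\Gamma(X_n)(DX_n,DX_n)$ at the centre of $T$. On $T$, the gradient $DX_n$ varies by $O(w+\sigma)$. Since $\sigma^2\le w$, this gives $|D^2(X_n-q)|\le Cw/\sigma$.

Apply Observation 3, rescaled, to $X_n-q$, and add $q$ back. The resulting map $X'$ equals $X_n$ on $\partial T$. On tiles $R$ of total mass at most $C\sigma^{p-s}$ it satisfies
$$D^2X'=D^2q,\qquad |DX'-DX_n|+|E_{X'}|\le Cw,\qquad |H_{X'}|\le C(w+\sigma).$$

*Step 2: inserting a pattern.* Let $R$ have side $\tau$, and let $A$ and $G$ be the values of $DX'$ and $G_{X'}$ at its centre. Add to $X'$ the copy on $R$ of $Av$, for a pattern $v$ chosen below, and call the result $X''$.

Since $D^2q$ is bounded, $DX''=DX'(I+Dv)+O(\sigma\|Dv\|_\infty)$. Also $X''-X'=O(\sigma\|Dv\|_\infty)$, and $G_{X'}=G+O(\sigma(w+\sigma))$ on $R$. A new tile of side $\sigma_j$ thus has weight
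$$w_j\le\big|\operatorname{off}\big((I+Dv)^TG(I+Dv)\big)\big|+C\sigma(\sigma+w+\|Dv\|_\infty)+L^2\sigma_j^2.\tag{4}$$

Suppose first that $w\le\delta_n^2$. Write $G=\Delta+E$ with $\Delta$ its diagonal part, and take $v=\Delta^{-1}z$ with $z$ from Observation 4. Then $\|Dv\|_\infty\le Kw$, and (4) gives
$$\sqrt{w_j}\le C\sqrt{r_jw}+K(w+\sigma)+L\sigma_j.$$
In particular $w_j\le Kw$. We have $\sum\sigma_j^{p+1-s}\le\eta\sigma\tau^{p-s}$ and $L\sigma\le\sqrt w$. So the new tiles in $R$ have total cost at most
$$\tau^{p-s}\sqrt w\,\big(C\eta+K\delta_n+K/L\big)\le C\eta\,\tau^{p-s}\sqrt w.$$

Suppose next that $w>\delta_n^2$. Take $v$ from Observation 5 with $\epsilon=\delta_n^2$, so that $\|Dv\|_\infty\le C\delta_n^\theta$. By (4), $w_j\le C\epsilon$ on the exceptional tiles and $w_j\le C\sigma$ on the others. As $\sigma\le\delta_n^N$, the cost in $R$ is at most
$$C\tau^{p-s}\big(\epsilon^{3/2}+\epsilon^{-M}\sqrt\sigma\big)\le C\delta_n^3\,\tau^{p-s}\le\eta\,\tau^{p-s}\sqrt w.$$

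The modifications vanish on the boundaries of their cubes, so $X''$ is Lipschitz on $U_n$, with $|DX''-DX_n|\le C\delta_n^\theta$. Its tiling has finite mass, weights at most $\delta_n^{3/2}$, sides at most $\delta_{n+1}^N$, and total cost at most $C\eta\Phi_n$.

By (2), the tile $T$ contributes to $[DX''-DX_n]_s$ at most $Kw\sigma^{p-s}$ in the first case and $C\delta_n^{-2M}\sigma^{p-s}$ in the second. Hence
$$[DX''-DX_n]_s\le C\delta_n^{-2M-1}\Phi_n.\tag{5}$$

*Step 3: smoothing.* Let $Y$ be the convolution of $X''$ with a symmetric mollifier of radius $t$. It is defined on the cube $U_{n+1}$ obtained by moving each face of $U_n$ inward by $t$. For small $t$ we have $|DY-DX_n|\le C\delta_n^\theta$, and so $|E_Y|\le C\delta_n^\theta$.

If a tile of $X''$ has side $\sigma_j>8t$, call the concentric cube of side $\sigma_j-4t$ its *core*. Since $X''$ is quadratic on the tile, $Y-X''$ is a constant of size $O(t^2)$ on the core. For $L$ large, the core therefore has weight at most $2w_j\le\delta_n/32$. Let $X_{n+1}$ be the map given by Observation 6 with $\beta=C\delta_n^\theta$ and $\gamma=\delta_n/4$. It equals $Y$ on the cores.

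Keep the cores as tiles. By Observation 2, tile the rest of each old tile, within $U_{n+1}$, by cubes of side at most $t/C''$. Here $C''$ is independent of $t$ and large enough that these cubes have weight at most $\delta_{n+1}$. Their total mass is bounded by a constant independent of $t$ times
$$\sum_j\sigma_j^{p-s}\min\{1,(t/\sigma_j)^{1-s}\}.$$
This tends to zero with $t$ by dominated convergence.

The difference $DX_{n+1}-DX''$ vanishes on the cores, and (2) applies with $m=C$ on the other tiles. For small $t$ we thus have
$$\Phi_{n+1}\le C\eta\,\Phi_n,\qquad [DX_{n+1}-DX'']_s\le2^{-n}.\tag{6}$$
The choice $C\eta\le2^{-N}$ closes the induction (3).

*The limit.* Take the radii $t$ so small that all the $U_n$ contain a fixed cube. There $X_n$ converges in $C^1$ to a map $X$, and $E_X=0$ by (3). Since $|DX-I|\le\kappa$, this map is a bi-Lipschitz $C^1$ diffeomorphism onto its image. The bounds (5) and (6) are summable because $N>2M+1$, so $DX\in W^{s,1}$.

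Finally, Steps 1 and 2 of round $n$ move points by $O(\delta_n^{N+\theta})$. Step 3 moves them by an amount that tends to zero with $t$. So $|X(0)|$ can be made an arbitrarily small fraction of the side of $U_0$, and the image of $X$ is then a neighbourhood of $0$. ∎

### 3.3 The obstruction at two derivatives

Let $\mathrm{Rm}$ be the curvature tensor of the metric $i$, and write $X_a=\partial X/\partial\psi_a$. The following identity is classical for smooth $X$. Its usual proof multiplies second derivatives, which is not possible when they are measures.

**Proposition 2** *If $X$ is an orthogonal reparameterization and $DX$ has locally bounded variation, then almost everywhere*
$$\mathrm{Rm}(X_a,X_b,X_c,X_d)=0\qquad\text{for all distinct }a,b,c,d.\tag{7}$$

*Proof:* By Nash (1956), the metric $i$ has a smooth isometric embedding in a Euclidean space. Let $Y$ be this embedding composed with $X$. Locally, the vectors $Y_a$ are bounded, of bounded variation and mutually orthogonal.

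We use two standard facts about $BV$ functions, see Ambrosio, Fusco and Pallara (2000, Theorems 3.83 and 3.103). First, the density of the absolutely continuous part of the derivative is almost everywhere the approximate derivative, and so obeys the product and chain rules. Second, the variation along lines in a coordinate direction integrates to the total variation of that partial derivative.

Let $Y_{ab}=Y_{ba}$ denote these densities. We have
$$2Y_{ac}\cdot Y_b=\partial_a(Y_b\cdot Y_c)+\partial_c(Y_a\cdot Y_b)-\partial_b(Y_a\cdot Y_c).\tag{8}$$
For distinct indices the right side vanishes. So for $a\ne c$ the tangential part of $Y_{ac}$ lies in $\operatorname{span}(Y_a,Y_c)$. By the chain rule, its normal part is the second fundamental form evaluated at $X_a,X_c$. For distinct $a,b,c,d$ the tangential parts therefore drop out of
$$J=Y_{bc}\cdot Y_{ad}-Y_{bd}\cdot Y_{ac}.$$
By the Gauss equation, $J$ is the left side of (7) up to sign. It remains to show that $J=0$.

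Fix $\psi_0$. Write $Y_a=\ell_a+f_a$, where $\ell_a$ is linear with partial derivatives $Y_{ak}(\psi_0)$, and likewise $Y_b=\ell_b+f_b$. For almost every $\psi_0$, differentiation of measures gives
$$(|Df_a|+|Df_b|)(B(\psi_0,3r))=o(r^p).\tag{9}$$
Constants may now depend on $Y$ and $\psi_0$.

Let $\square_z$ be the boundary of the square with corner $z$ and edges $re_c,re_d$. Let $V(z)$ be the sum of the essential variations of $f_a$ and $f_b$ along its four sides. Then $V$ is locally integrable, and by (9) its mean over $B(\psi_0,r)$ is $o(r)$.

Let a superscript $\epsilon$ denote symmetric mollification, and put
$$I_\epsilon(z)=\oint_{\square_z}Y_b^\epsilon\cdot dY_a^\epsilon.$$
For $j\ne k$ we have $Y_j^\epsilon\cdot Y_k^\epsilon\to0$ locally in $L^1$. Applying (8) to $Y^\epsilon$ shows that $Y_b^\epsilon\cdot Y_{ac}^\epsilon$ and $Y_b^\epsilon\cdot Y_{ad}^\epsilon$ tend to zero as distributions. Hence, for fixed $r$, $I_\epsilon\to0$ as a distribution in $z$.

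On the other hand,
$$I_\epsilon=\oint\ell_b\cdot d\ell_a+\oint\ell_b\cdot df_a^\epsilon+\oint f_b^\epsilon\cdot dY_a^\epsilon.$$
The first term is $r^2J(\psi_0)$. In the other two we may subtract a constant from the first factor, because the curve is closed. The functions $f_a^\epsilon,f_b^\epsilon$ are bounded, and their variations along $\square_z$ are at most $V^\epsilon(z)$. Therefore
$$|I_\epsilon-r^2J(\psi_0)|\le\Theta(V^\epsilon),\qquad \Theta(x)=Cx\,(r+\min\{x,1\}).$$
As $\Theta$ is Lipschitz, $\Theta(V^\epsilon)\to\Theta(V)$ locally in $L^1$. Testing against nonnegative functions gives $r^2|J(\psi_0)|\le\Theta(V(z))$ for almost every $z\in B(\psi_0,r)$. Choose such a $z$ with $V(z)=o(r)$. Then $r^2|J(\psi_0)|=o(r^2)$, so $J(\psi_0)=0$. ∎

## 4 Examples

The first example gives the consequences of Proposition 1 for ECM. The second shows that the range $s<1$ cannot be enlarged.

**Example 1: Exponential families and large samples.** Let the complete data be $n$ observations from a full regular exponential family, with any ignorable missing data mechanism. At a stationary point the conditional expectation of the complete data score vanishes, so $I_{COM}=n\,i(\lambda^*)$.

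Take $X$ from Proposition 1. By Observation 1, ECM with $p$ scalar steps has *exactly* the matrix rate of EM at every regular $\lambda^*$ in the range of $X$. The same $X$ serves all sample sizes and all patterns of missing data.

In a general model suppose, as in SS, that the estimate is regular, tends to $\lambda_0$, and satisfies $I_{COM}/n\to i(\lambda_0)$ in probability. Since $DX$ is continuous, $A/n$ in (1) tends to a positive diagonal matrix. As $0<B\le A$, we obtain $DM^{ECM}-DM^{EM}\to0$ in probability. This is the conclusion of Proposition 2 of SS, with no orthogonality assumed of the original parameters.

**Example 2: A normal covariance matrix.** Let the complete data be a sample from $N_k(0,\Sigma)$ with $\Sigma$ unrestricted, so that $p=k(k+1)/2$. This is the first example of SS with the mean known.

**Proposition 3** *If $k\ge3$, no nonempty open set of covariance matrices has an orthogonal reparameterization whose Jacobian has locally bounded variation.*

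*Proof:* The information metric $\frac12\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big)$ is invariant under congruence. At $\Sigma=I$ its curvature tensor is a nonzero multiple of $\langle[U,V],[U',V']\rangle$, with the Frobenius inner product, see Skovgaard (1984).

Let $Z_1,\dots,Z_p$ be any orthonormal basis of the symmetric matrices, and put $R_{abcd}=\langle[Z_a,Z_b],[Z_c,Z_d]\rangle$. By Proposition 2 it suffices to show that the sum $S$ of $R_{abcd}^2$ over distinct indices is positive.

Let $y_1,\dots,y_k$ be the eigenvalues of the trace-free part of $Z_a$, and put $u_a=\sum y_j^2$. Then $u_a\le1$ and $\sum_au_a=p-1=(k+2)(k-1)/2$. The matrix $J_a=(R_{abad})_{b,d}$ represents the map $Z\mapsto[Z_a,[Z_a,Z]]$. Its eigenvalues are $(y_j-y_l)^2$ for $j<l$, together with zeros. Thus
$$\operatorname{tr}J_a=ku_a,\qquad \operatorname{tr}J_a^2=k\sum_jy_j^4+3u_a^2.$$

The quadratic form $W\mapsto\sum_{a,b}\langle[Z_a,Z_b],W\rangle^2$ on skew matrices does not depend on the basis. It is therefore invariant under orthogonal conjugation, and hence a multiple of $|W|^2$. Its trace is $\sum_a\operatorname{tr}J_a=k(p-1)$, so the multiple is $k+2$. The sum of all $R_{abcd}^2$ is then $k(k+2)(p-1)$. Removing the terms with a repeated index gives
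$$S=k(k+2)(p-1)-4\sum_a\operatorname{tr}J_a^2+2\sum_{a,b}R_{abab}^2.$$

Since $\sum y_j=0$, we have $y_j^2\le(k-1)u_a/k$, and so $\operatorname{tr}J_a^2\le(k+2)u_a$. For $k\ge4$ it follows that $S\ge2\sum R_{abab}^2>0$.

For $k=3$ we have $\sum y_j^4=u_a^2/2$, so $\operatorname{tr}J_a^2=9u_a^2/2$. The Cauchy–Schwarz inequality gives $\sum_{b\ne a}R_{abab}^2\ge9u_a^2/5$. Hence
$$S\ge75-\tfrac{72}5\sum_au_a^2\ge3.\qquad∎$$

Now fix any reparameterization of this model whose Jacobian has locally bounded variation. By Proposition 3 and Observation 1, every open subset of its range contains a set of positive measure on which $DM^{ECM}\ne DM^{EM}$ at each regular estimate, whatever the sample size.

Approximate orthogonality also has a price. Consider smooth, uniformly bi-Lipschitz reparameterizations $X_j$ on a fixed cube, with values in a compact set of covariance matrices. If $\int|E_{X_j}|\to0$, then $\int|D^2X_j|\to\infty$. Otherwise compactness in $BV$ would give a limit contradicting Proposition 3.

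## 5 Concluding remarks

The reparameterization device of SS extends locally to every model with smooth positive definite information, even with one CM step for each parameter. The smoothness that can be guaranteed for the Jacobian is $W^{s,1}$ for each $s<1$, and this cannot be raised to $W^{1,1}$ or $BV$.

The construction is an existence result, depends on $s$, and is not proposed as a numerical method. The lower bound concerns the matrix rate of scalar CM steps in a fixed parameterization. It does not exclude equality of the two spectral radii. Nor does it apply to the other proposal of SS, in which the search directions are recomputed along the way. For covariance matrices of dimension three or more, it shows that no $C^2$ reparameterization can take the place of that recomputation.
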